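\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dd}{\delta}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\pers}{{\rm pers}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Metric entropy and spectrum of the\\ persistence weighted Gaussian kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods are a common route from persistence diagrams to statistics, and the persistence weighted Gaussian kernel is known to be stable and to separate diagrams.
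This paper asks how much it retains: as the data range over all finite subsets of a cube in $\lR^d$, how many bits and how many principal components does the kernel have?
We answer both questions with exact leading constants.
Let $L=\log(1/\ee)$ and $\theta_d=(d^2+2d-2)/(d+4)^2$.
In homological degrees $1,\dots,d-1$, the embedded diagrams have $\ee$-entropy $(\frac23\theta_d+o(1))L^3/(\log L)^2$, and the Gaussian kernel on them has $\ee$-rank
$\exp\{(\frac32(18\zeta(3)\theta_d)^{1/3}+o(1))(L/\log L)^{2/3}\}$.
Analogous formulas hold in degree $0$.
They are valid exactly when the exponent of the weight is at least $d$, and they do not depend on the parameters of the kernel.
The factor $\theta_d<1$ comes from the room that holes occupy in $\lR^d$, so the spectrum determines the dimension of the space containing the data.
We derive sharp capacity bounds for kernel PCA, margin classifiers and regression.
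\end{abstract}

\section{Introduction}

A persistence diagram describes the components, rings and cavities of a point set over all scales.
To compare many diagrams, one usually maps them into a Hilbert space.
A widely used map is the {\em persistence weighted Gaussian kernel} (PWGK) of Kusano, Fukumizu and Hiraoka \cite{KFH17}.
It gives each generator the weight $\arctan(C_{\rm arc}\pers^p)$, embeds the resulting measure with a Gaussian kernel, and applies a second Gaussian kernel to the embedded vectors.
They show that the embedding is injective on diagrams, and Lipschitz in data from a bounded region of $\lR^d$ when $p>d+1$.

Injectivity and stability leave the size of the embedding open.
In the experiments of \cite{KFH17} on granular packings and silica, the diagrams have up to tens of thousands of generators, yet two principal components carry over $80\%$ of the variance.
Those figures describe particular data.
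We ask the corresponding question about the kernel itself:
{\em when every finite subset of a cube is allowed as data, how many bits and how many principal components does the PWGK have at a given accuracy?}

\subsection{Moments of a persistence diagram}

The Gaussian embedding records the moments of a measure on the plane.
To vary all moments of degree at most $N$ independently, one needs about $N^2$ atoms.
An arbitrary measure can place these anywhere.
A persistence diagram cannot, because the mass of a generator is tied to its position and the corresponding hole needs room in $\lR^d$.

There are two extreme ways to fit $N^2$ holes into the cube.
They can fill its volume, each of size $N^{-2/d}$.
They can also line the middle of a wide gap, where they are born late and have persistence $N^{-4/(d-1)}$.
The first arrangement is better for varying moments across the diagonal, and the second for moments along it.
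We prove that, to leading order, nothing beats the two together.

\subsection{Contribution}

Put $L=\log(1/\ee)$ and
\[
\theta_d=\frac{d^2+2d-2}{(d+4)^2},\qquad\text{so that}\quad \theta_2=\tfrac16,\quad\theta_3=\tfrac{13}{49},\quad\theta_d\nearrow1 .
\]
Let $H(\ee)$ be the metric entropy of the set of embedded $q$-th diagrams.
Let $R(\ee)$ be the least number of features that reproduce the PWGK with uniform error $\ee$.
For $p\ge d$ we prove the following asymptotic equalities as $\ee\to0$.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & q=0 & 1\le q\le d-1\\ \hline
H(\ee) & \dfrac{d}{d+2}\,\dfrac{L^2}{\log L} & \dfrac{2\theta_d}{3}\,\dfrac{L^3}{(\log L)^2}\\
\log R(\ee) & 2\pi\sqrt{\dfrac{d}{3(d+2)}}\Bigl(\dfrac{L}{\log L}\Bigr)^{1/2} & \dfrac32\bigl(18\zeta(3)\theta_d\bigr)^{1/3}\Bigl(\dfrac{L}{\log L}\Bigr)^{2/3}
\end{array}
\]
For $p<d$ both quantities are infinite.
The work has three parts.
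(i) We enclose the range of the embedding in a box, up to a negligible number of free parameters, and show that it contains a matching box (Propositions \ref{prop:outer} and \ref{prop:inner}).
The geometry of $\lR^d$ enters only here.
(ii) We deduce the entropy and the spectrum (Theorems \ref{thm:entropy} and \ref{thm:spectrum}).
The constants $\pi$ and $\zeta(3)$ arise from counting partitions and plane partitions.
(iii) We determine the worst-case number of principal components, the margin dimension and the minimax regression risk of the PWGK (Corollary \ref{cor:learning}).

\subsection{Related works}

Divol and Polonik \cite{DP19} extend the stability theorem of \cite{KFH17} to H\"older continuity for $p>d$.
Both results rest on the bound $O(\ell^{-d})$ for the number of generators of persistence at least $\ell$ \cite{CEHM10}.
For samples of submanifolds see \cite{ACD24}, and for an integrated bound on the holes of planar offsets see \cite{Gu26}.
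Combined with a net of the cube, stability gives an entropy bound polynomial in $1/\ee$.
The closest spectral result known to us is due to Le and Yamada \cite{LY18}.
It concerns the persistence Fisher kernel with the uniform measure on part of a sphere of fixed finite dimension.
We know of no earlier determination of the entropy or the spectrum of a kernel on the diagrams of arbitrary Euclidean data.

Gaussian kernels on mean embeddings appear in \cite{CS10}.
Their learning theory \cite{SSPG16,BBGL23} treats the decay of the spectrum, where it is used, as a hypothesis.
Several of our tools are classical.
Taylor expansion bounds the entropy of Gaussian mixtures \cite{GV01} and of Gaussian reproducing kernel Hilbert spaces \cite{Ku11}.
Counting weighted multi-indices gives approximation rates for analytic functions of infinitely many variables \cite{GO16}.
Our count is of the type of Hardy--Ramanujan \cite{HR18} and Wright \cite{Wr31}, and uses the geometric variables of \cite{Fr93}.
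The Fourier representation of the kernel is that of \cite{RR07}.

The exact constant needs a finer count of generators than \cite{CEHM10}, which we prove as an auxiliary lemma.
Its exponent $(d-1)/2$ is the one in Fu's theorem on critical values of distance functions \cite{Fu85}.
The proof uses the Lasry--Lions regularization \cite{LL86}, which here is Edelsbrunner's skin function \cite{Ed99}, and the principle of counting bars through a simpler nearby function (see \cite{BPP22}).

Section \ref{sec:background} fixes notation and states the geometric lemmas.
Section \ref{sec:range} proves the main results, and Section \ref{sec:learning} applies them.
The appendices contain the proofs of the geometric and counting lemmas.

\section{Backgrounds}
\label{sec:background}

Throughout, $d\ge2$ and $0\le q\le d-1$ are fixed, $M=[0,1]^d$, and $\cP$ is the set of nonempty finite subsets of $M$.
Homology has coefficients in a fixed field.
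The letters $C$ and $c$ denote positive constants that may change from line to line.
They depend only on $d$ and the parameters of the kernel.
The meaning of ``large'' and the rate in $o(1)$ may also depend on auxiliary numbers $\eta$ and $\dd$.

\subsection{Persistence diagram}

For a compact set $A\subset\lR^d$ let $A_a=\{z\in\lR^d\mid\dist_A(z)\le a\}$.
Let $D_q(A)$ be the reduced $q$-th persistence diagram of this ball model filtration.
It is finite when $A$ is semialgebraic, in particular when $A$ is finite.
We write a generator as $x=(x_1,x_2)$ and put $\pers(x)=x_2-x_1$.
If $A\subset M$, then $0\le x_1<x_2\le\sqrt d$, and $x_1=0$ when $q=0$ and $A$ is finite.

\begin{prop}[\cite{CEH07,CdSGO16}]
\label{prop:stability}
If $f,g:\lR^d\to\lR$ are continuous, proper and bounded below, then the bottleneck distance between their sub-level set diagrams is at most $\sup|f-g|$.
In particular, the bottleneck distance between $D_q(A)$ and $D_q(B)$ is at most the Hausdorff distance between $A$ and $B$.
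\end{prop}

\subsection{Number of generators}

Let $V_X(r)$ be the volume of the shell $\{r/4\le\dist_X\le4r\}$.
The next lemma is proved in Appendix \ref{sec:count}.

\begin{lem}
\label{lem:count}
For $X\in\cP$ and $r,\ell>0$, at most $CV_X(r)\,r^{-(d+1)/2}\ell^{-(d-1)/2}$ generators of $D_q(X)$ satisfy $r\le x_2\le2r$ and $\pers(x)\ge\ell$.
\end{lem}

Define the {\em size} of a generator by
\[
\Gamma(x)=x_2^{(d+1)/2}\,\pers(x)^{(d-1)/2}.
\]

\begin{cor}
\label{cor:count}
Let $X\in\cP$.
\begin{enumerate}
\item[(a)] For $n>0$, at most $Cn$ generators of $D_q(X)$ have $\Gamma(x)\ge1/n$.
\item[(b)] $\sum_{x\in D_q(X)}\pers(x)^d\le C$.
\item[(c)] The generators with $\pers(x)\le\dd$ contribute at most $C(\vol(X_{4\sqrt\dd})+\dd^{(d+1)/4})$ to this sum.
\end{enumerate}
\end{cor}

\begin{proof}
Let $r$ run over the numbers $2^j\le\sqrt d$, $j\in\mathbb{Z}$.
Each point lies in at most five shells, so $\sum_rV_X(r)\le C$.
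If $r\le x_2\le2r$ and $\Gamma(x)\ge1/n$, then $\pers(x)^{(d-1)/2}\ge n^{-1}(2r)^{-(d+1)/2}$.
By Lemma \ref{lem:count} there are at most $CV_X(r)n$ such generators, which gives (a).

Summing Lemma \ref{lem:count} over dyadic $\ell$ shows that the generators with $r\le x_2\le2r$ and $\pers(x)\le\dd$ contribute at most $CV_X(r)\min(1,\dd/r)^{(d+1)/2}$.
This gives (b).
Separating $r\le\sqrt\dd$ from $r>\sqrt\dd$ gives (c).
\end{proof}

In the other direction we need data with prescribed diagrams.
Call $A\subset M$ {\em thin} if it is nonempty, compact, semialgebraic and of volume zero.
Put
\[
\triangle(T,\lambda)=\{x\mid T-\lambda<x_1<x_2<T\}.
\]
The next lemma is proved in Appendix \ref{sec:realize}.

\begin{lem}
\label{lem:realize}
There is $c_0=c_0(d)>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $q\ge1$.
For $g=1,\dots,G$ fix $0<\lambda_g\le T_g$ and an integer $0\le n_g\le c_0(\lambda_gT_g)^{-(d-1)/2}$, and assume $2\sum_gT_g\le1$.
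Then there is a finite diagram $D^*$ such that, for every choice of $n_g$ points in each $\triangle(T_g,\lambda_g)$, the chosen points together with $D^*$ form $D_q(A)$ for some thin $A$.
\item[(b)] For $r>0$, any multiset of at most $c_0r^{-d}$ points $(0,x_2)$ with $0<x_2\le r$ equals $D_0(A)$ for some thin $A$.
\end{enumerate}
\end{lem}

\subsection{Kernel embedding of persistence diagrams}

Fix $\sigma,\tau,C_{\rm arc}>0$ and a positive integer $p$.
As in \cite{KFH17}, let
\[
k(x,x')=e^{-\norm{x-x'}^2/2\sigma^2},\qquad w(x)=\arctan(C_{\rm arc}\pers(x)^p).
\]
The embedding into the reproducing kernel Hilbert space (RKHS) of $k$, and the PWGK, are
\[
u(X)=\sum_{x\in D_q(X)}w(x)k(\cdot,x),\qquad K(X,Y)=e^{-\norm{u(X)-u(Y)}^2/2\tau^2}.
\]
Let $\Omega$ be the closure of $u(\cP)$.

\begin{lem}
\label{lem:closure}
Let $p\ge d$.
There is $W<\infty$ with $\norm{u(X)}\le\sum_{x\in D_q(X)}w(x)\le W$ for all $X\in\cP$.
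Moreover, $u(A)\in\Omega$ for every thin $A$.
\end{lem}

\begin{proof}
We have $w\le C\pers^d$, so the first claim is Corollary \ref{cor:count}(b).
Let $X\subset A$ be finite and at Hausdorff distance $\dd$ from $A$.
For small $\dd$, Proposition \ref{prop:stability} matches each generator of $D_q(A)$ with one of $D_q(X)$ within distance $\dd$.
The remaining generators of $D_q(X)$ have persistence at most $2\dd$.
Their total weight tends to zero with $\dd$, by Corollary \ref{cor:count}(c) and $\vol(A)=0$.
Hence $u(X)\to u(A)$.
\end{proof}

We study three measures of size.
\begin{itemize}
\item $H(\ee)$ is the logarithm of the least number of closed $\ee$-balls covering $\Omega$.
\item $R(\ee)$ is the least $r$ for which some $\phi:\cP\to\lR^r$ satisfies $|K(X,Y)-\inn{\phi(X)}{\phi(Y)}|\le\ee$ for all $X,Y\in\cP$.
\item $S(\ee)$ is the largest $n$ for which some $X_1,\dots,X_n\in\cP$ have a Gram matrix $(K(X_a,X_b))_{a,b}$ with all eigenvalues greater than $n\ee$.
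\end{itemize}
We have $S(\ee)\le R(\ee)$.
Indeed, if $n>R(\ee)$, every $n\times n$ Gram matrix is within operator norm $n\ee$ of a singular matrix.

\section{Range of the kernel embedding}
\label{sec:range}

We assume $p\ge d$ until Section \ref{subsec:small}.

\subsection{Coordinates}

If $q=0$, put $\nu=1$ and $t(x)=x_2$.
If $q\ge1$, put $\nu=2$ and
\[
t(x)=(s,\ell)=\Bigl(\frac{x_1+x_2}{\sqrt2},\frac{x_2-x_1}{\sqrt2}\Bigr).
\]
In both cases $t$ is an isometry on the possible generators.
Let $\lN=\{0,1,\dots\}$ and $g(x)=e^{-\norm{x}^2/2\sigma^2}$.
Expanding the exponential gives
\[
k(x,x')=\sum_{\alpha\in\lN^\nu}e_\alpha(x)e_\alpha(x'),\qquad e_\alpha(x)=\frac{g(x)\,t(x)^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}} .
\]
We therefore identify $k(\cdot,x)$ with the sequence $(e_\alpha(x))_\alpha$, and regard $\Omega$ as a subset of $\ell^2(\lN^\nu)$.

The size of the $\alpha$-th coordinate will be governed by
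\[
\kappa(\alpha)=|\alpha|+2\nu\chi(\alpha),\qquad
\chi(i)=\frac id,\qquad \chi(i,j)=\min\Bigl\{\frac{2j}{d-1},\frac{i+j}{d}\Bigr\}.
\]
The function $\kappa$ is homogeneous of degree one on $\lR_{\ge0}^\nu$, and $|\alpha|\le\kappa(\alpha)\le3|\alpha|$.
Let $a_\kappa$ be the volume of $\{\kappa\le1\}$.
For $\nu=2$ this set is the quadrilateral with vertices
\[
(0,0),\quad(1,0),\quad\Bigl(\frac{d+1}{2(d+4)},\frac{d-1}{2(d+4)}\Bigr),\quad\Bigl(0,\frac d{d+4}\Bigr).
\]
Hence
\begin{equation}
\label{eq:area}
a_\kappa=\frac d{d+2}\quad(\nu=1),\qquad
a_\kappa=\frac{d-1}{4(d+4)}+\frac{d(d+1)}{4(d+4)^2}=\frac{\theta_d}2\quad(\nu=2).
\end{equation}
By Riemann sums, as $y\to\infty$,
\begin{equation}
\label{eq:lattice}
\#\{\alpha\mid\kappa(\alpha)\le y\}\sim a_\kappa y^\nu,\qquad
\sum_{\kappa(\alpha)\le y}\Bigl(1-\frac{\kappa(\alpha)}y\Bigr)\sim\frac{a_\kappa y^\nu}{\nu+1}.
\end{equation}
Both relations remain true if we require $\alpha_1\ge1$.

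\subsection{Outer bound}

Given $N$ and $\eta$, call $\alpha$ {\em high} if $|\alpha|\ge N^{1-\eta}$, and {\em low} otherwise.

\begin{prop}
\label{prop:outer}
Let $0<\eta<1/5$ and let $N$ be large.
For every $X\in\cP$ there are $m\le CN^{\nu(1-\eta)}$ generators $x^1,\dots,x^m$ of $D_q(X)$ such that
\[
u(X)=\sum_{a=1}^mw(x^a)k(\cdot,x^a)+z,
\]
where $\norm z\le W$ and $|z_\alpha|\le N^{-(1-2\eta)\kappa(\alpha)/2}$ for every high $\alpha$.
\end{prop}

\begin{proof}
Put $n=N^{\nu(1-\eta)}$, and let the $x^a$ be the generators with $\Gamma\ge1/n$.
Corollary \ref{cor:count}(a) bounds their number.
We claim that every other generator satisfies
\begin{equation}
\label{eq:small}
|t(x)^\alpha|\le C^{|\alpha|}n^{-\chi(\alpha)} .
\end{equation}
For $q=0$ this holds because $\Gamma(x)=x_2^d$.
For $q\ge1$ we have $s^i\ell^j\le C^{i+j}x_2^i\pers(x)^j$, and we use the identities
\[
x_2^i\,\pers(x)^j=\Gamma(x)^{\frac{2j}{d-1}}\,x_2^{\,i-\frac{d+1}{d-1}j}
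=\Gamma(x)^{\frac{i+j}d}\Bigl(\frac{\pers(x)}{x_2}\Bigr)^{j-\frac{d-1}{2d}(i+j)} .
\]
If $(d+1)j\le(d-1)i$, then $\chi=2j/(d-1)$ and the exponent of $x_2$ in the middle expression lies in $[0,i]$.
Otherwise $\chi=(i+j)/d$ and the last exponent is positive.
Since $\pers(x)\le x_2\le\sqrt d$, we obtain \eqref{eq:small} in both cases.

Now $\alpha!\ge(|\alpha|/2e)^{|\alpha|}$, and the total weight is at most $W$.
For high $\alpha$ it follows that
\[
|z_\alpha|\le WC^{|\alpha|}|\alpha|^{-|\alpha|/2}n^{-\chi(\alpha)}\le WC^{|\alpha|}N^{-(1-\eta)\kappa(\alpha)/2}.
\]
For large $N$, the factor $WC^{|\alpha|}$ is at most $N^{\eta\kappa(\alpha)/2}$.
\end{proof}

\subsection{Inner bound}

\begin{prop}
\label{prop:inner}
Let $\eta>0$, let $N$ be a large integer, and put $J_N=\{\alpha\in\lN^\nu\mid\alpha_1\ge1,\ |\alpha|\le N\}$.
There is $u^0\in\Omega$ such that the projection of $\Omega$ to the coordinates in $J_N$ contains the box
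\[
\bigl\{y\in\lR^{J_N}\ \big|\ |y_\alpha-u^0_\alpha|\le N^{-\kappa(\alpha)/2-\eta N}\text{ for all }\alpha\in J_N\bigr\}.
\]
\end{prop}

We use two elementary facts.
For a polynomial $P$, let $\norm P_1$ be the sum of the absolute values of its coefficients.

(F1) Let $\deg P\le n$, and let $s_0,\dots,s_n\in[0,2]$ satisfy $\prod_{b\ne a}|s_a-s_b|\ge\Pi$ for all $a$.
Lagrange's formula gives
\[
\norm P_1\le(n+1)3^n\,\Pi^{-1}\max_a|P(s_a)|.
\]
For equally spaced nodes in an interval of fixed length, one may take $\Pi=e^{-Cn}$.

(F2) Let $\Psi$ be a map between Euclidean spaces such that $\norm{D\Psi(0)^{\top}y}\ge\mu\norm y$ for all $y$.
Suppose that $D\Psi$ is $\Lambda$-Lipschitz on the ball $\norm\omega\le\mu/2\Lambda$.
Then the image of this ball contains the ball of radius $\mu^2/4\Lambda$ around $\Psi(0)$.
To see this, take a right inverse $B$ of $D\Psi(0)$ with $\norm B\le1/\mu$.
For $\norm y\le\mu^2/4\Lambda$, the map $v\mapsto v+y+\Psi(0)-\Psi(Bv)$ is a $\frac12$-contraction of the ball $\norm v\le\mu^2/2\Lambda$.
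Its fixed point satisfies $\Psi(Bv)=\Psi(0)+y$.

\begin{proof}[Proof of Proposition \ref{prop:inner}]
It is enough to prove the statement with $7\eta$ in place of $\eta$.
Suppose first that $q\ge1$.

{\em Step 1: two families of generators.}
In the coordinates $(s,\ell)$, the triangle $\triangle(T,\lambda)$ contains the rectangle
\[
|s-\sqrt2(T-\lambda/2)|\le\lambda/4,\qquad\lambda/8\le\ell\le\lambda/4 .
\]
Let $I(T,\lambda)$ be the middle half of its range of $s$.
Each family is a grid of points $(s_a,\ell_b)$, with $N+2$ abscissae $s_a$ and the $N+1$ ordinates $\ell_b=\lambda(1+b/N)/8$, $0\le b\le N$.
Each family also has a pair of scales $(\rho_1,\rho_2)$.

For the {\em microscopic} family, let $r=c_1N^{-2/d}$ and take $\lfloor1/4r\rfloor$ copies of $(T,\lambda)=(r,r)$ in Lemma \ref{lem:realize}(a).
If $c_1$ is a small constant, they can hold $(N+2)^2$ points in total.
Take the $s_a$ equally spaced in $I(r,r)$, and put $(\rho_1,\rho_2)=(r,r)$.

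For the {\em macroscopic} family, fix a large integer $G\ge7/\eta$ independent of $N$, and take
\[
T_g=\frac{G+g}{8G^2}\quad(1\le g\le G),\qquad\lambda=N^{-4/(d-1)}.
\]
Since $T_g\le1/4G$, each of these triangles can hold $(N+2)^2$ points if $G$ is large.
Divide the $s_a$ as evenly as possible among the intervals $I(T_g,\lambda)$, equally spaced in each.
Put $(\rho_1,\rho_2)=(1,\lambda)$.

For each family $2\sum T_g\le1/2$, so Lemma \ref{lem:realize}(a) applies to the two together.
Write $\hat s=s/\rho_1$ and $\hat\ell=\ell/\rho_2$; these lie in $[0,1]$ on the rectangles.
Replacing $\hat s_a$ by $\hat s_a+\omega_{ab}$ at the grid point $(a,b)$, with $|\omega_{ab}|\le N^{-5}$, keeps that point in its rectangle.
By Lemmas \ref{lem:realize} and \ref{lem:closure}, there is a fixed vector whose sum with the contributions of the two families lies in $\Omega$, for all such perturbations.
Let $u^0$ be the unperturbed sum.

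In both families, for large $N$,
\begin{equation}
\label{eq:nodes}
\prod_{a'\ne a}|\hat s_a-\hat s_{a'}|\ge N^{-\eta N}.
\end{equation}
In the microscopic family the product is at least $e^{-CN}$.
In the macroscopic family, at most $N/G+1$ factors come from the same interval, and each of them is at least $N^{-6}$.
The other factors are at least $1/16G^2$.

{\em Step 2: the moment map of one family is open.}
The perturbation is parallel to the diagonal, so it does not change the weights.
The weight $w_b$ at height $\ell_b$ is at least $N^{-C}$.
For $1\le i\le N$ and $0\le j\le N$ put
\[
\Psi_{ij}(\omega)=\sum_{a,b}w_b\,g_{ab}(\omega)\,(\hat s_a+\omega_{ab})^i\,\hat\ell_b^{\,j},
\]
where $g_{ab}(\omega)\ge c$ is the value of $g$ at the perturbed point.
Given $y=(y_{ij})$, let $P=\sum y_{ij}\hat s^i\hat\ell^j$.
Then
\[
(D\Psi(0)^\top y)_{ab}=w_b\,g_{ab}(0)\,\tilde P(\hat s_a,\hat\ell_b),\qquad
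\tilde P=\partial_{\hat s}P-(\rho_1/\sigma)^2\hat sP .
\]
The coefficients of $\tilde P$ are $(i+1)y_{i+1,j}-(\rho_1/\sigma)^2y_{i-1,j}$, where $y_{0j}=y_{-1,j}=0$.
Solving successively for $y_{1j},y_{2j},\dots$ gives $\norm P_1\le e^{CN}\norm{\tilde P}_1$.
The degree of $\tilde P$ is at most $N+1$ in $\hat s$ and at most $N$ in $\hat\ell$.
Applying (F1) in each variable and using \eqref{eq:nodes}, we obtain
\[
\norm{D\Psi(0)^\top y}\ge N^{-2\eta N}\norm y .
\]
Also $D\Psi$ is $e^{CN}$-Lipschitz.
By (F2), the perturbations with $\norm\omega\le N^{-5}$ cover the ball of radius $N^{-5\eta N}$ around $\Psi(0)$.

{\em Step 3: adding the two families.}
A family contributes $\Psi_{ij}\,\rho_1^i\rho_2^j/(\sigma^{i+j}\sqrt{i!j!})$ to the coordinate $\alpha=(i,j)$.
For $\alpha\in J_N$ we have $\alpha!\le N^{|\alpha|}$.
Hence its contribution to $\lR^{J_N}$ covers a box, centered at the unperturbed value, with half-sides at least
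\[
N^{-6\eta N}N^{-|\alpha|/2}\rho_1^i\rho_2^j .
\]
Here $\rho_1^i\rho_2^j$ equals $c_1^{i+j}N^{-2(i+j)/d}$ for one family and $N^{-4j/(d-1)}$ for the other.
The larger of the two is at least $e^{-CN}N^{-2\chi(\alpha)}$.
The families move independently, and half-sides add under sums of boxes.
The sum therefore has half-sides at least $N^{-7\eta N-\kappa(\alpha)/2}$.

{\em The case $q=0$.}
Let $r=c_1N^{-1/d}$, and take $2N+p$ equally spaced nodes $\hat s_a\in[\frac14,\frac12]$.
If $c_1$ is small, Lemma \ref{lem:realize}(b) realizes the generators $(0,r(\hat s_a+\omega_a))$ whenever $|\omega_a|\le\frac18$.
At the point $(0,r\hat s)$ we can write
\[
wg=C_{\rm arc}r^pf(\hat s),\qquad f(\hat s)=\hat s^pf_0(r\hat s),
\]
where $f_0$ is a fixed function, analytic near $0$, with $f_0(0)=1$.
For $1\le i\le N$ put $\Psi_i(\omega)=\sum_af(\hat s_a+\omega_a)(\hat s_a+\omega_a)^i$.
With $P=\sum y_i\hat s^i$ we have $(D\Psi(0)^\top y)_a=(fP)'(\hat s_a)$.

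Let $f_N$ be obtained from $f$ by replacing $f_0$ with its Taylor polynomial of degree $N$.
Then $\norm{f-f_N}_{C^1[0,1]}\le(Cr)^N$ and $\norm{f_N-\hat s^p}_1\le Cr\le\frac12$.
The norm $\norm\cdot_1$ is submultiplicative, and $f_NP$ vanishes at $0$ and has degree at most $2N+p$.
Thus (F1) gives
\[
\tfrac12\norm P_1\le\norm{f_NP}_1\le\norm{(f_NP)'}_1\le e^{CN}\max_a|(f_NP)'(\hat s_a)| .
\]
Replacing $f_N$ by $f$ changes the last expression by at most $(Cr)^N\norm P_1$, and $r\to0$.
Hence $\norm{D\Psi(0)^\top y}\ge e^{-CN}\norm y$.
By (F2), $\Psi$ covers a ball of radius $e^{-CN}$.
The $i$-th coordinate of the embedding is $C_{\rm arc}r^{p+i}\Psi_i/(\sigma^i\sqrt{i!})$.
We therefore get a box with half-sides $e^{-CN}N^{-i/2-i/d}=e^{-CN}N^{-\kappa(i)/2}$.
\end{proof}

\subsection{Metric entropy}

\begin{thm}
\label{thm:entropy}
Let $p\ge d$ and $L=\log(1/\ee)$.
As $\ee\to0$,
\[
H(\ee)\sim\frac{d}{d+2}\,\frac{L^2}{\log L}\quad(q=0),\qquad
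H(\ee)\sim\frac{2\theta_d}{3}\,\frac{L^3}{(\log L)^2}\quad(1\le q\le d-1).
\]
\end{thm}

\begin{proof}
By \eqref{eq:area}, the claim is that $H(\ee)\sim\frac{a_\kappa}{\nu+1}L\,(2L/\log L)^\nu$.
Let $N=\lfloor2L/\log L\rfloor$, so that $\log N\sim\log L$ and $N\log N\le2L$.

For the upper bound, decompose $u(X)$ as in Proposition \ref{prop:outer}, and put
\[
y=\frac{2L}{(1-3\eta)\log N}\sim\frac N{1-3\eta}.
\]
The coordinates of $z$ with $\kappa(\alpha)>y$ are high.
Their squares add up to at most $e^{-2L}\sum_{\kappa(\alpha)>y}N^{-\eta\kappa(\alpha)}=o(\ee^2)$, and we discard them.
Round the other coordinates of $z$, and the points $x^a$, to precision $\ee/L^3$.
There are $O(L^2)$ of these numbers, and $x\mapsto w(x)k(\cdot,x)$ is Lipschitz on the range of generators.
The total error is therefore $o(\ee)$.

The number $m$, the points $x^a$ and the low coordinates have $\exp O(LN^{\nu(1-\eta)})$ possible rounded values.
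A high coordinate with $\kappa(\alpha)\le y$ satisfies $|z_\alpha|\le e^{-L\kappa(\alpha)/y}$, so it has at most $CL^3e^{L(1-\kappa(\alpha)/y)}$ rounded values.
By \eqref{eq:lattice},
\[
H(\ee)\le(1+o(1))\frac{a_\kappa}{\nu+1}Ly^\nu .
\]
Now let $\eta\to0$.

For the lower bound, project to the coordinates with $\alpha_1\ge1$ and $\kappa(\alpha)\le N$, all of which lie in $J_N$.
An $\ee$-ball projects into a cube of half-side $\ee$.
Comparing volumes with the box of Proposition \ref{prop:inner} gives
\[
H(\ee)\ge\sum_\alpha\Bigl(L-\frac{\kappa(\alpha)}2\log N-\eta N\log N\Bigr)
\ge L\sum_\alpha\Bigl(1-\frac{\kappa(\alpha)}N-2\eta\Bigr).
\]
Apply \eqref{eq:lattice} and let $\eta\to0$.
\end{proof}

\subsection{Spectrum of the Gaussian kernel on the RKHS}

Let $\bn=(n_\alpha)$ denote a finitely supported family of nonnegative integers indexed by $\alpha\in\lN^\nu\setminus\{0\}$.
Put $|\bn|=\sum n_\alpha$, $\bn!=\prod n_\alpha!$ and $\kappa(\bn)=\sum n_\alpha\kappa(\alpha)$.
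For $E>0$, $N=E^{1/(\nu+1)}$ and $0<\dd<1$, let
\begin{align*}
\cS(E)&=\{\bn\mid\kappa(\bn)\le E\},\\
\cS_\dd(E)&=\{\bn\in\cS(E)\mid n_\alpha=0\text{ unless }\alpha_1\ge1\text{ and }\dd N\le|\alpha|\le N/\dd\}.
\end{align*}
If $\kappa(\alpha)$ were $|\alpha|$ and only the indices with $\alpha_1\ge1$ were used, the families with $\kappa(\bn)=E$ would be as numerous as the partitions ($\nu=1$) or the plane partitions ($\nu=2$) of $E$.
The next lemma is proved in Appendix \ref{sec:partition}.

\begin{lem}
\label{lem:partition}
Let $\gamma=(1+\frac1\nu)\bigl(\nu\,\nu!\,\zeta(\nu+1)\,a_\kappa\bigr)^{1/(\nu+1)}$.
Then
\[
\limsup_{E\to\infty}\frac{\log\#\cS(E)}{E^{\nu/(\nu+1)}}\le\gamma
\le\liminf_{\dd\to0}\,\liminf_{E\to\infty}\frac{\log\#\cS_\dd(E)}{E^{\nu/(\nu+1)}} .
\]
\end{lem}

Put $\psi(L)=(L/\log L)^{\nu/(\nu+1)}$ and $c_*=\gamma\,(\nu+1)^{\nu/(\nu+1)}$.
By \eqref{eq:area},
\[
c_*=2\pi\sqrt{\frac d{3(d+2)}}\quad(q=0),\qquad
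c_*=\frac32\bigl(18\zeta(3)\theta_d\bigr)^{1/3}\quad(1\le q\le d-1).
\]

\begin{thm}
\label{thm:spectrum}
Let $p\ge d$ and $L=\log(1/\ee)$.
As $\ee\to0$,
\[
\log S(\ee)\sim\log R(\ee)\sim c_*\psi(L).
\]
Moreover, the RKHS of $K$ has a subspace of dimension $e^{(c_*+o(1))\psi(L)}$ that lies within distance $\sqrt\ee$ of $K(\cdot,X)$ for every $X\in\cP$.
\end{thm}

\begin{proof}
Suppose that such a subspace exists, and let $\phi(X)$ be the orthogonal projection of $K(\cdot,X)$ to it.
Then $K(X,Y)-\inn{\phi(X)}{\phi(Y)}$ is the inner product of two residuals, so its absolute value is at most $\ee$.
Since $S\le R$, it suffices to construct the subspace and to bound $S$ from below.

{\em Upper bound.}
Let $\xi_\alpha$ be independent standard normal variables.
For $v\in\ell^2$ put
\[
\Phi(v)=\exp\Bigl(\frac{\sqrt{-1}}\tau\sum_\alpha\xi_\alpha v_\alpha\Bigr).
\]
We regard complex $L^2$ as a real Hilbert space.
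Then $\inn{\Phi(u(X))}{\Phi(u(Y))}=K(X,Y)$.
So the closed span of the $\Phi(u(X))$ is isometric to the RKHS of $K$.
It is enough to find the subspace in $L^2$, since it can then be projected to this span.
Note that
\[
|\Phi|=1,\qquad\Phi(v+v')=\Phi(v)\Phi(v'),\qquad\norm{\Phi(v)-\Phi(v')}_{L^4}\le C\norm{v-v'}.
\]
Apply Proposition \ref{prop:outer} with $N=(L/\log L)^{1/(\nu+1)}$.
Write $u(X)=v+z'$, where $z'$ consists of the high coordinates of $z$.
We approximate $\Phi(z')$ and $\Phi(v)$ separately.

Since $|\xi_\alpha|^n/n!\le e^{|\xi_\alpha|}$, independence gives $\norm{\xi^\bn/\bn!}_{L^4}\le C^{|\bn|}$.
For large $N$, the term of index $\bn$ in
\[
\Phi(z')=\sum_\bn(\sqrt{-1}\,z'/\tau)^\bn\,\xi^\bn/\bn!
\]
therefore has $L^4$ norm at most $N^{-(1-3\eta)\kappa(\bn)/2}$.
Here $\bn$ runs over the families supported on high indices, and the series converges absolutely in $L^4$.
Let $E=L/((1-4\eta)\log N)$, and let $Q_1$ be the sum of the terms with $\kappa(\bn)\le E$.
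Then
\[
\norm{\Phi(z')-Q_1}_{L^4}\le N^{-(1-4\eta)E/2}\Bigl(\prod_{\alpha\text{ high}}\bigl(1-N^{-\eta\kappa(\alpha)/2}\bigr)^{-1}-1\Bigr)=o(\sqrt\ee).
\]
The variable $Q_1$ lies in a complex space $\cV_1$ of dimension at most $\#\cS(E)$, independent of $X$.

Next let $T=\lceil L\rceil$, and let $v'$ be the restriction of $v$ to the indices with $|\alpha|<T$.
These include all low indices.
Hence $\norm{v-v'}\le WC^TT^{-T/2}=o(\ee)$ and $\norm{v'}\le2W$.
Let $Q_2$ be the sum of the first $T$ terms of the exponential series for $\Phi(v')$.
We have $|\Phi(v')-Q_2|\le|\sum\xi_\alpha v'_\alpha/\tau|^T/T!$, and Gaussian moments give
\[
\norm{\Phi(v')-Q_2}_{L^4}\le(2W/\tau)^T(4T)^{T/2}/T!=o(\ee).
\]
Each coordinate of $v'$ is a polynomial of degree at most $T$ in the following parameters: the numbers $w(x^a)g(x^a)$, the coordinates of the $t(x^a)$, and the low coordinates of $z$.
After padding with atoms of weight zero, the number of parameters is a fixed $m'=O(N^{\nu(1-\eta)})$.
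Thus $Q_2$ is a polynomial of degree at most $T^2$ in $m'$ parameters, with coefficients in $L^4$ that do not depend on $X$.
It lies in a fixed complex space $\cV_2$ of dimension at most $(T^2+1)^{m'}=e^{o(\psi(L))}$.

By H\"older's inequality,
\[
\norm{\Phi(u(X))-Q_1Q_2}_{L^2}\le\norm{\Phi(z')-Q_1}_{L^2}+\norm{Q_1}_{L^4}\norm{\Phi(v)-Q_2}_{L^4}\le\sqrt\ee .
\]
The products $Q_1Q_2$ lie in a real space of dimension at most $2\dim\cV_1\dim\cV_2$.
Since $E\sim(\nu+1)L/((1-4\eta)\log L)$, Lemma \ref{lem:partition} gives the required dimension on letting $\eta\to0$.

{\em Lower bound.}
Fix a small $\dd>0$, and put
\[
E=(1-3\dd)(\nu+1)\frac L{\log L},\qquad N=E^{1/(\nu+1)},\qquad\cS=\cS_\dd(E).
\]
Apply Proposition \ref{prop:inner} with $\lceil N/\dd\rceil$ in place of $N$ and with $\eta=\dd^3/8$.
On the indices allowed in $\cS$ we have $\kappa(\alpha)\ge\dd N$.
So for large $N$ the half-sides of the box there are at least
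\[
\rho_\alpha=N^{-(1+\dd)\kappa(\alpha)/2}.
\]
Every $\bn\in\cS$ has $|\bn|\le D$, where $D=\lceil E/\dd N\rceil=O(N^\nu)$.
For each $\bm\in\cS$ choose $u_\bm\in\Omega$ whose allowed coordinates are $u^0_\alpha+m_\alpha\rho_\alpha/D$.

Write $\bar u=u-u^0$ and $h(u)=e^{-\norm{\bar u}^2/2\tau^2}$, so that $h\ge c$ on $\Omega$.
Then
\[
e^{-\norm{u-u'}^2/2\tau^2}=h(u)h(u')\sum_\bn\frac{\bar u^\bn\,\bar u'^{\,\bn}}{\tau^{2|\bn|}\bn!},
\]
where $\bn$ runs over all finitely supported families on $\lN^\nu$.
Every term is a positive semidefinite kernel.
Keeping only those with $\bn\in\cS$ shows that the Gram matrix of the $u_\bm$ dominates $\mathsf H\mathsf V\mathsf\Lambda\mathsf V^\top\mathsf H$, where
\[
\mathsf H={\rm diag}\,h(u_\bm),\qquad\mathsf V=(\bm^\bn)_{\bm,\bn\in\cS},\qquad
\mathsf\Lambda={\rm diag}\,\frac{\rho^{2\bn}}{(D\tau)^{2|\bn|}\bn!}.
\]
The diagonal entries of $\mathsf\Lambda$ are at least $N^{-(1+\dd)E}e^{-O(D\log D)}$.

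To bound the inverse of $\mathsf V$, note that $\cS$ is closed under lowering entries.
Every polynomial $P(y)=\sum_{\bn\in\cS}b_\bn y^\bn$ therefore has the Newton expansion
\[
P(y)=\sum_{\bn\in\cS}\Delta^\bn P(0)\prod_\alpha\binom{y_\alpha}{n_\alpha}.
\]
The forward differences satisfy $|\Delta^\bn P(0)|\le2^D\max_{\bm\in\cS}|P(\bm)|$, and $\norm{\binom yn}_1=1$.
Hence $\norm b\le\#\cS\,2^D\norm{\mathsf Vb}$.

Both $D\log D$ and $\log\#\cS$ are $o(L)$, while $E\log N\sim(1-3\dd)L$.
So for small $\ee$ the least eigenvalue of the Gram matrix is at least $e^{-(1-\dd)L}$, which exceeds $\#\cS\,\ee$.
This strict inequality persists when the $u_\bm$ are replaced by nearby points of $u(\cP)$.
Thus $S(\ee)\ge\#\cS_\dd(E)$.
Apply Lemma \ref{lem:partition} and let $\dd\to0$.
\end{proof}

\subsection{Small exponents}
\label{subsec:small}

\begin{prop}
If $p<d$, then $H(\ee)=R(\ee)=\infty$ for $0<\ee<1/4$.
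\end{prop}

\begin{proof}
For small $r$, Lemma \ref{lem:realize} gives a thin set with at least $cr^{-d}$ generators of persistence $r/2$.
(For $q\ge1$, use $\lfloor1/2r\rfloor$ copies of $\triangle(r,r)$.)
By Proposition \ref{prop:stability}, a close finite approximation $X$ has as many generators of persistence at least $r/4$.
The coordinate of $u(X)$ with index $0$ is $\sum w(x)g(x)\ge cr^{p-d}$.
So $\Omega$ is unbounded, and $H(\ee)=\infty$.

It follows that there is an infinite sequence with $K(X_a,X_b)\le1/4$ for $a\ne b$.
If $R(\ee)$ were finite, the $\phi(X_a)$ would be bounded in a finite-dimensional space, with squared mutual distances at least $3/2-4\ee>1/2$.
This is impossible.
\end{proof}

\section{Applications to kernel methods}
\label{sec:learning}

We equip $\cP$ with the $\sigma$-algebra generated by $u$, and write $\mathcal B$ for the unit ball of the RKHS of $K$.

\begin{cor}
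\label{cor:learning}
Let $p\ge d$, and let $L=\log(1/\ee)$ with $\ee\to0$.
\begin{enumerate}
\item[(a)] {\em Kernel PCA.}
For every distribution on $\cP$, the variance outside the first $e^{(c_*+o(1))\psi(L)}$ principal components is at most $\ee$.
For each $\ee$ there is a distribution under which $e^{(c_*-o(1))\psi(L)}$ components have variance greater than $\ee$.
\item[(b)] {\em Margin classifiers.}
The largest number of data sets on which $\mathcal B$ realizes every labelling with margin $\sqrt\ee$ is $e^{(c_*+o(1))\psi(L)}$.
\item[(c)] {\em Regression.}
Let $X_1,\dots,X_n$ be independent with law $P$, and let $y_i=f(X_i)+\xi_i$ with independent standard normal noise.
As $n\to\infty$,
\[
\inf_{\hat f}\ \sup_{P,\ f\in\mathcal B}\mathbb E\norm{\hat f-f}_{L^2(P)}^2=\frac1n\,e^{(c_*+o(1))\psi(\log n)},
\]
and kernel ridge regression with parameter $1/n$ attains this rate.
\end{enumerate}
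\end{cor}

\begin{proof}
Let $r(\ee)$ be the dimension of the subspace in Theorem \ref{thm:spectrum}.
For any distribution, let $\Sigma$ be the uncentered covariance operator of $K(\cdot,X)$.
Its eigenvalues beyond the $r(\ee)$-th add up to at most $\ee$.
Under the uniform distribution on the data sets that define $S(\ee)$, it has $S(\ee)$ eigenvalues greater than $\ee$.
Centering subtracts a positive operator of rank one, so (a) follows.

On these $S(\ee)$ data sets, any choice of values $\pm\sqrt\ee$ has an interpolant of squared norm at most $S(\ee)\ee/(S(\ee)\ee)=1$.
This is the lower bound in (b).
For the upper bound, project to the subspace of dimension $r(\ee/4)$.
This changes each value of $f\in\mathcal B$ by at most $\sqrt\ee/2$, so every labelling is still realized.
The projected feature vectors must then be linearly independent.

For (c) we use \cite[Theorem 1]{MR22}, in the Hilbert space form noted there.
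For features of norm at most one, noise variance one, $f\in\mathcal B$ and parameter $\lambda$, it bounds the risk of ridge regression by
\[
\Bigl(1+\frac1{\lambda n}\Bigr)^2\lambda+\Bigl(1+\frac1{\lambda n}\Bigr)\frac{{\rm Tr}[(\Sigma+\lambda)^{-1}\Sigma]}n .
\]
For $\lambda=1/n$ the trace is at most $r(1/n)+1$, which gives the upper bound.

For the lower bound, fix $0<\dd<c_*$ and let $\ee=n^{-1}e^{(c_*-\dd)\psi(\log n)}$.
Then $S(\ee)\ge n\ee$ for large $n$.
Let $P$ be uniform on the corresponding data sets, and let $f$ range over the interpolants of the values $\pm\sqrt\ee$.
Changing one sign changes the law of the sample by Kullback--Leibler divergence $2n\ee/S(\ee)\le2$.
By Assouad's lemma \cite[Theorem 2.12]{Ts09}, every estimator then has expected Hamming error at least $cS(\ee)$ for some choice of signs.
The risk is therefore at least $c\ee$.
Finally, let $\dd\to0$.
\end{proof}

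\section{Conclusion and Discussions}

We have determined the entropy and the rank of the PWGK on the ball model, for every homological degree and every choice of its parameters.
Although the embedding is injective on diagrams, it retains only polylogarithmically many bits at accuracy $\ee$.
The Gaussian kernel built on it needs more than any power of $\log(1/\ee)$ features, but fewer than any power of $1/\ee$.

The leading constants do not depend on $p\ge d$, $C_{\rm arc}$, $\sigma$ or $\tau$, but they increase strictly with $d$.
They also detect more than total persistence does.
Running the upper bounds with the count $O(\ell^{-d})$ alone would give the larger number $d/(d+4)$ in place of $\theta_d$.

The results are asymptotic, worst case over the data, and stated for fixed parameters.
We have not estimated the lower-order terms, and they may dominate at practical accuracies.
In particular, the theorems do not predict the contribution rates reported in \cite{KFH17}, where the parameters are chosen from the data.
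It would be interesting to let $\sigma$ tend to zero together with $\ee$, and to find the counterpart of $\theta_d$ for Rips filtrations.

\appendix

\section{Proof of Lemma \ref{lem:count}}
\label{sec:count}

We replace the squared distance by a function with Lipschitz gradient and the same diagram.
We then perturb it to a Morse function and count the places where critical points can occur.

{\em Step 1: regularization.}
Let $f=\dist_X^2$, and let $\mathcal N(y)$ be the set of points of $X$ nearest to $y$.
The function $f(y)-|y|^2$ is a minimum of affine functions, hence concave.
Therefore
\[
F(z)=\max_y\bigl\{f(y)-2|y-z|^2\bigr\}
\]
has a unique maximizer $y(z)$, and the first-order condition reads
\begin{equation}
\label{eq:max}
y(z)=y\iff z\in\tfrac12\bigl(y+\conv\,\mathcal N(y)\bigr).
\end{equation}
For $v\in\conv\,\mathcal N(y)$ and $v'\in\conv\,\mathcal N(y')$ we have $\inn{y-y'}{v-v'}\ge0$.
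With \eqref{eq:max}, this shows that $y(\cdot)$ is $2$-Lipschitz.
So $\nabla F(z)=4(y(z)-z)$ is Lipschitz with an absolute constant.
Also $F$ is semialgebraic, and $f\le F\le2f$ by the triangle inequality.

Consider the homotopy $z_\lambda=z+\lambda(y(z)-z)$, $0\le\lambda\le1$.
It satisfies
\[
F(z_\lambda)\ge F(z),\qquad f(z_1)\ge F(z),\qquad f(z_\lambda)\ge f(z).
\]
The first two follow from the definition of $F$.
The third holds because the concave function $f-2|\cdot-z|^2$ increases along the segment.
Hence the inclusion $\{f>a\}\subset\{F>a\}$ is a homotopy equivalence for every $a\ge0$.
By Alexander duality, the inclusion $\{F\le a\}\subset\{f\le a\}$ of compact semialgebraic sets induces isomorphisms in homology.
Thus the reduced diagram of $F$ is $\{(x_1^2,x_2^2)\mid x\in D_q(X)\}$.

{\em Step 2: perturbation.}
Let $h>0$, and let $\bar F$ be the convolution of $F$ with an even smooth mollifier of radius $h$.
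For $\omega=(a,b)\in[-1,1]^{2d}$ put
\[
F_\omega(z)=\bar F(z)+h^2\sum_{i=1}^d\bigl(a_i\cos(z_i/h)+b_i\sin(z_i/h)\bigr).
\]
There is $C_1=C_1(d)$ such that
\[
|F_\omega-F|\le C_1h^2,\qquad|\nabla F_\omega-\nabla F|\le C_1h,\qquad\norm{D^2F_\omega}\le C_1 .
\]

Let $Q$ be a cube of the grid of side $h/2$.
For each $i$, one of $|\sin(z_i/h)|$ and $|\cos(z_i/h)|$ is at least $2/5$ throughout $Q$.
Solve the equation $\partial_iF_\omega(z)=0$ for $a_i$ in the first case and for $b_i$ in the second, keeping the other $d$ parameters fixed.
The critical points in $Q$ are then the preimages of the solved parameters under a smooth map $\Theta:Q\to\lR^d$.
At such a preimage, $D\Theta$ equals $D^2F_\omega$ multiplied by an invertible diagonal matrix of norm at most $5/(2h)$.
By the area formula, the number of critical points in $Q$, averaged over $\omega$, is at most $C$.
By Sard's theorem, $F_\omega$ is a Morse function for almost every $\omega$.

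All critical points of $F_\omega$ satisfy $|\nabla F|\le C_1h$.
By \eqref{eq:max} they lie within $C_1h/4$ of $\conv X$, so a Morse $F_\omega$ has finitely many.

{\em Step 3: counting.}
We may assume $\ell\le2r$.
Let $h^2=c_1\ell r$ with a small constant $c_1$.
A generator counted in the lemma has $x_2^2-x_1^2\ge\ell r>2C_1h^2$.
By Proposition \ref{prop:stability}, it is matched to a generator of $F_\omega$.
The death of that generator is caused by a critical point of $F_\omega$ in
\[
Z=\{z\mid|\nabla F(z)|\le C_1h,\ r^2/2\le F(z)\le5r^2\},
\]
and distinct generators give distinct critical points.
Averaging over $\omega$, the number of generators is at most $C$ times the number of grid cubes that meet $Z$.

Let $z\in Z$, $y=y(z)$, $v\in\mathcal N(y)$ and $\varrho=|y-v|$.
Then $|y-z|\le C_1h/4$, and $\varrho^2=F(z)+2|y-z|^2$ lies in $[r^2/2,6r^2]$.
By \eqref{eq:max}, the map $y(\cdot)$ is constant on the segment from $z$ to $(y+v)/2$.
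This segment has length at least $r/4$ and stays within $\varrho/2$ of $y$.
Its $h$-neighborhood therefore has volume at least $crh^{d-1}$ and lies in the shell $\{r/4\le\dist_X\le4r\}$.

If $z,z'\in Z$ satisfy $|z-z'|>(C_1+4)h$, then $|y(z)-y(z')|>4h$.
Their neighborhoods are then disjoint, because $y(\cdot)$ is $2$-Lipschitz.
Taking a maximal separated subset of $Z$, we find that at most $CV_X(r)/(rh^{d-1})$ grid cubes meet $Z$.
Substituting $h^2=c_1\ell r$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:realize}}
\label{sec:realize}

Write points of $\lR^d$ as $(y,s)\in\lR^{d-1}\times\lR$, and let $Q=[0,1]^{d-1}$.
All sets below are compact and semialgebraic, so the Mayer--Vietoris sequence applies to them.

{\em (a) One triangle.}
Consider $n$ points in $\triangle(T,\lambda)$, and put $\beta=T-\lambda$ and $h=\sqrt{2\lambda T}\ge\sqrt{T^2-\beta^2}$.
If $c_0$ is small, $Q$ contains $n$ cubes of side $4h$ with disjoint interiors.
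Assign one cube to each point $x$, and define $\varphi:Q\to[0,T]$ as follows.
\begin{itemize}
\item If $q\ge2$, let $\varphi=x_1$ on a round $(q-1)$-sphere of radius $\sqrt{x_2^2-x_1^2}$ centered in the cube.
\item If $q=1$, take two points symmetric about the center of the cube, at distance $\sqrt{x_2^2-\beta^2}+\sqrt{x_2^2-x_1^2}$ from each other.
Let $\varphi=\beta$ at one of them and $\varphi=x_1$ at the other.
\item Let $\varphi=T$ elsewhere.
\end{itemize}
The set
\[
A=\{(y,s)\mid y\in Q,\ \varphi(y)\le|s|\le T\}
\]
consists of two plates $Q\times\{\pm T\}$ with walls or spikes attached, and has volume zero.

Let $Z_a=A_a\cap\{|s|\le T\}$.
Pushing points vertically away from $s=0$ retracts each half of $Z_a$ onto the convex set $Q_a\times\{\pm T\}$, where $Q_a$ is the offset of $Q$ in $\lR^{d-1}$.
The two halves meet in
\[
U_a=\bigcup_{y\in Q,\ \varphi(y)\le a}B\Bigl(y;\sqrt{a^2-\varphi(y)^2}\Bigr)\subset\lR^{d-1}.
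\]
Hence $H_q(Z_a)\cong\tilde H_{q-1}(U_a)$, naturally in $a$.

For $a\ge T$, the nearest-point projection retracts $U_a$ onto $Q$.
For $a<T$, the parts of $U_a$ coming from different cubes are disjoint.
If $q\ge2$, the part belonging to $x$ is empty for $a<x_1$, retracts to the sphere for $x_1\le a<x_2$, and is star-shaped for $a\ge x_2$.
If $q=1$, one ball appears at $a=\beta$, a second appears at $a=x_1$, and they meet at $a=x_2$.
So the $q$-th diagram of $(Z_a)$ consists of the prescribed points, together with $n-1$ copies of $(\beta,T)$ when $q=1$ and $n\ge1$.

{\em Several triangles.}
Stack the sets built for the $T_g$ so that consecutive ones share a plate, and call the union $A$.
It fits in $M$ because $2\sum T_g\le1$.
A point of $A$ beyond a plate is farther from a point on the other side than its projection to that plate is.
So, between two consecutive plates, $A_a$ agrees with the corresponding $Z_a$.
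The intersection of $A_a$ with the hyperplane of each plate is convex, and so are its parts beyond the two outer plates.
By Mayer--Vietoris, $H_q(A_a)$ is naturally the direct sum of the groups $H_q(Z_a)$.
This proves (a).

{\em (b)}
We may assume that $r$ is small, since otherwise the multiset is empty for small $c_0$ and a single point will do.
Take the plates $Q\times\{6jr\}$ that lie in $M$, and join them by the edge $\{0\}\times[0,1]$.
There are at least $c_0r^{-d}$ points of $6r\mathbb Z^d\cap M$ that lie neither on this edge nor on the top plate.
For each prescribed $(0,x_2)$, choose a different such point, and add an isolated point at height $2x_2$ above it.
The isolated point is at distance $2x_2\le2r$ from its own plate, and at distance at least $4r$ from the other plates, the edge and the other isolated points.
Its component therefore dies exactly at $x_2$. \qed

\section{Proof of Lemma \ref{lem:partition}}
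\label{sec:partition}

Let $B=a_\kappa\,\nu!\,\zeta(\nu+1)$ and $b=(\nu B)^{1/(\nu+1)}$, so that $\gamma=b+Bb^{-\nu}$.
Since $\kappa$ is homogeneous,
\begin{equation}
\label{eq:integrals}
\int_{\lR_{\ge0}^\nu}-\log(1-e^{-b\kappa})=Bb^{-\nu},\qquad
\int_{\lR_{\ge0}^\nu}\frac{\kappa}{e^{b\kappa}-1}=\nu Bb^{-\nu-1}=1 .
\end{equation}
Recall that $E=N^{\nu+1}$.

For the upper bound, we have
\[
\#\cS(E)\le e^{bE/N}\prod_{\alpha\ne0}\bigl(1-e^{-b\kappa(\alpha)/N}\bigr)^{-1}.
\]
The logarithm of the product equals
\[
\int_0^\infty\#\{\alpha\ne0\mid\kappa(\alpha)\le Ny/b\}\,\frac{dy}{e^y-1}.
\]
The counting function is at most $C(Ny/b)^\nu$.
By \eqref{eq:lattice} and dominated convergence, the integral is $(Bb^{-\nu}+o(1))N^\nu$.
Hence $\log\#\cS(E)\le(\gamma+o(1))N^\nu$.

For the lower bound, let the $n_\alpha$, for the indices allowed in $\cS_\dd(E)$, be independent geometric variables.
Choose their parameters so that $\bn$ has probability $Z^{-1}e^{-b\kappa(\bn)/N}$, where $Z$ is the normalizing constant.
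Let $I_\dd$ and $\mu_\dd<1$ be the two integrals in \eqref{eq:integrals} restricted to the vectors whose coordinate sum lies in $[\dd,1/\dd]$.
Riemann sums give
\[
\log Z\sim I_\dd N^\nu,\qquad\mathbb E\,\kappa(\bn)\sim\mu_\dd E,\qquad{\rm Var}\,\kappa(\bn)=O(N^{\nu+2})=o(E^2).
\]
By Chebyshev's inequality, $(\mu_\dd-o(1))E\le\kappa(\bn)\le E$ with probability at least $1/2$.
Every such $\bn$ lies in $\cS_\dd(E)$ and has probability at most $Z^{-1}e^{-b(\mu_\dd-o(1))N^\nu}$.
Thus
\[
\log\#\cS_\dd(E)\ge(I_\dd+b\mu_\dd-o(1))N^\nu,
\]
and $I_\dd+b\mu_\dd\to\gamma$ as $\dd\to0$. \qed

\end{document}
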